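# CoreVote: Provable Multi-label Defense against Data Poisoning beyond Label Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-label classifier predicts a set of $k$ labels, and a provable defense guarantees how many of them stay correct when the training data are poisoned. PoisoningGuard obtains such a guarantee by counting, for each label, the base classifiers that predict it. We show that counting can lose a factor of order $\sqrt k$ in the certified perturbation size, and we propose CoreVote, which recovers this factor in polynomial time from the same kind of ensemble. CoreVote has a slack parameter $j$, and $j=0$ gives PoisoningGuard. If base classifiers predict at least $k$ labels, it never certifies more than $j$ labels fewer than PoisoningGuard. With enough slack it has a second certificate, in which the number of lost labels depends on the covariance of the votes and not on $k$. On a noisy-annotation task, it certifies 90% of the labels when a constant fraction of the data is poisoned. PoisoningGuard tolerates only a fraction $O(1/\sqrt k)$, whatever its base learning algorithm. We also determine, on every instance, the best guarantee of any black-box rule that keeps the fully robust predictions of counting. An exhaustive version of CoreVote misses at most twice as many of $k$ true labels, and the factor two is optimal.

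## 1 Introduction

In multi-label classification, the correct answer for an input is a set, such as the objects in an image or the topics of a document. An attacker who adds, deletes or modifies $T$ training examples may replace many predicted labels at once. A provable defense therefore reports a *certified intersection size*: a number of ground-truth labels that are predicted under every such attack.

The strongest general result we know of is PoisoningGuard (Anonymous, n.d., Theorems 1 and 2). It trains base classifiers by bagging or Deep Partition Aggregation (DPA), lets each vote for $k_b$ labels, and returns the $k$ most frequent labels. Its analysis treats labels jointly through one fact: a corrupted classifier has only $k_b$ votes to spend. When $k_b\ge k$, however, one corrupted classifier can promote $k$ false labels as cheaply as one. Such an attack makes a group of classifiers deviate together on many labels, but label counts do not record this.

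**Our contribution.** CoreVote looks for a large group of base classifiers, called a *core*, whose prediction changes little when more classifiers are removed. It follows the core if the possible change is at most $j$ labels, and otherwise counts labels. We prove the following.

- For $k_b\ge k$, CoreVote keeps PoisoningGuard's guarantee up to $j$ labels *at the same $T$*. It adds a guarantee in which corrupted votes are treated only as deleted votes (Theorem 1).
- For $k_b=k$, this deletion bound is exactly the best guarantee on each instance, among rules that keep the fully robust predictions of counting. CoreVote approximates it within the optimal factor (Theorem 2).
- A polynomial-time version has an explicit certificate in which the *squares* of the label gaps add up (Theorem 3).
- The gain in $T$ can be of order $\sqrt k$, against PoisoningGuard with any base learner. On the task showing this, our loss is within a logarithmic factor of the best possible for any defense, and the slack is necessary (Theorem 4).

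## 2 Background and Related Work

**Existing provable defenses.** Bagging (Jia et al., 2021), DPA (Levine & Feizi, 2021), finite aggregation (Wang et al., 2022) and run-off election (Rezaei et al., 2023) certify a single label. So do the white-box certificates of Mohgaonkar et al. (2026) and the divergence framework of Rose & Oprea (2026). MultiGuard (Jia et al., 2022, for test-time attacks), PORE (Jia et al., 2023) and PoisoningGuard certify intersection sizes for label counting. Collective certificates (Chen et al., 2022; Ghitu & Wicker, 2026) analyze many outputs jointly, but still decide each output by counting. We change the aggregation rule itself.

**Robust estimation.** Our positive results use ideas from this area. Searching for a subset that is stable under deletions, and intersecting it with the clean data, is the *resilience* argument of Steinhardt et al. (2018). The square-root gap between coordinate-wise and joint estimators is well known (Diakonikolas et al., 2016; Lai et al., 2016), and Liu & Moitra (2021) brought robust estimation to voting over rankings. The estimation rates behind Theorem 3 are due to Hopkins & Li (2018) and Kothari et al. (2018); see Chen et al. (2024) for corruption close to one half. We claim no new mean-estimation rate. What is new is the multi-label certificate, its comparison with counting at an unchanged budget, the instance-wise optimum, and the lower bounds on counting and on the slack.

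## 3 Our Design

### 3.1 Problem Formulation

**Votes.** Fix a testing input with ground-truth set $L\subseteq\{1,\dots,C\}$ of size $M$. A *vote* $g$ is a set of $k_b$ labels, identified with its indicator vector. A *profile* is a probability distribution on votes. For bagging, it is the law of the vote of a classifier trained on $m$ of the $n$ examples, drawn with replacement. For DPA, it is the empirical distribution of the $N$ votes.

For a nonnegative measure $W$ on votes, let $|W|$ be its mass and $\mu(W)=\sum_g W(g)g$. Let $\mathrm{top}(W)$ be the $k$ labels with the largest entries of $\mu(W)$, with ties going to the smaller index. Inequalities between measures are pointwise. For $k$-sets, $\mathrm{dist}(S,S')=|S\setminus S'|$. The clean profile is $P$, and $p=\mu(P)$.

**Data poisoning attacks.** A profile $P'$ is *$(a,b)$-reachable* from $P$ if some profile $Z$ satisfies
$$aZ\le P,\qquad bZ\le P'.\tag{1}$$
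Every attack of size at most $T$ satisfies (1) with the following parameters.

- **Bagging.** Take $a=(e/n)^m$ and $b=(e/n_p)^m$. Here $(e,n_p)$ is $(n-T,n)$ for modification, $(n,n+T)$ for addition, and $(n-T,n-T)$ for deletion. The profile $Z$ is that of the examples common to both datasets.
- **DPA.** Take $a=b=1-\tilde T/N$, where $\tilde T=2T$ for modification and $\tilde T=T$ otherwise. The profile $Z$ is that of the untouched partitions.

Our rules are designed for given $a>0$ and $b>1/2$, not both equal to $1$. Put
$$c=\frac{a(2b-1)}{b}.$$
For example, $c=1-2\delta$ when $a=b=1-\delta$.

**Certified intersection size.** A *rule* $F$ maps profiles to $k$-sets. Define
$$R_F(P,L)=\min\{|F(P')\cap L|: P'\text{ is reachable from }P\}.$$
By (1), at least $R_F$ ground-truth labels are predicted under every poisoning attack of size at most $T$.

**PoisoningGuard's bound.** List $L$ as $l_1,l_2,\dots$ and its complement as $s_1,s_2,\dots$, both by decreasing $p$. For $1\le r\le\min(k,M)$, set
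$$A_r(\varepsilon)=\max_{1\le i\le M-r+1}\frac{p_{l_r}+\dots+p_{l_{r+i-1}}-\min(k_b,i)\,\varepsilon}{i},$$
$$B_r(\varepsilon)=\min_{1\le i\le k-r+1}\frac{p_{s_{k-r+2-i}}+\dots+p_{s_{k-r+1}}+\min(k_b,i)\,\varepsilon}{i}.$$
With exact, unrounded probabilities, both theorems of PoisoningGuard say that $R_{\mathrm{top}}\ge R_{\rm PG}$, where
$$R_{\rm PG}=R_{\rm PG}(a,b)=\max\{r: A_r(1-a)>B_r(a(1-b)/b)\}.\tag{2}$$
Estimating or rounding the probabilities only lowers this bound. In (2), and in (5) below, the condition counts as true if $s_{k-r+1}$ does not exist, and an empty maximum is $0$.

### 3.2 Voting with a Stable Core

**Ensemble classifier.** Given the observed profile $P'$, a *core* is a measure $W\le P'$ of mass $b$. A *remnant* of $W$ is a measure $Y\le W$ of mass $2b-1$. The rule $G_j$ chooses a core $W$ and a $k$-set $S$ that minimize
$$\max\{\mathrm{dist}(S,\mathrm{top}(Y)): Y\text{ is a remnant of }W\}.\tag{3}$$
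It outputs $S$ if the minimum is at most $j$, and $\mathrm{top}(P')$ otherwise.

**Deriving the certified intersection size.** Every core has a remnant made of clean votes. It therefore suffices to understand deletions from $P$. Let $\mathcal Y=\{Y\le P:|Y|=c\}$, and define
$$R^*=\min_{Y\in\mathcal Y}|\mathrm{top}(Y)\cap L|,\qquad \rho=\min_{|S|=k}\ \max_{Y\in\mathcal Y}\mathrm{dist}(S,\mathrm{top}(Y)).$$

**Theorem 1** (Certified Intersection Size). *For every $P$, $L$ and $j\ge0$:*

*(a) $R_{G_j}\ge\min(R_{\mathrm{top}},R^*-j)$. If $k_b\ge k$, then $R^*\ge R_{\rm PG}$, and hence $R_{G_j}\ge R_{\rm PG}-j$.*

*(b) If $j\ge\rho$, then $R_{G_j}\ge R^*-\rho\ge 2R^*-\max(k,M)$.*

*Proof.* See Appendix A. $\square$

Call a profile *firm* if all profiles reachable from it have the same top set. Call a rule *faithful* if it agrees with $\mathrm{top}$ on every profile reachable from a firm one. Thus a faithful rule keeps those predictions of counting that no attack can change.

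**Theorem 2** (Optimality). *Let $k_b=k$.*

*(a) For every $P$ and $L$, the maximum of $R_F(P,L)$ over faithful rules $F$ equals $R^*$.*

*(b) Every $G_j$ is faithful. If $M=k$, then $k-R_{G_k}\le2(k-R^*)$.*

*(c) Let $k\ge2$, $C=k+4$ and $a=b=1-\delta$ with $0<\delta\le1/3$. For every rule $F$, there is an instance with $M=k$ and $k-R_F\ge2(k-R^*)>0$.*

*Proof.* See Appendix B. $\square$

Counting is itself faithful, so $R^*\ge R_{\mathrm{top}}$ when $k_b=k$. In that case $G_j$ is within $j$ labels of every certificate for counting that follows from (1), including any sharpening of (2).

**Computing the certified intersection size.** One linear program for each $k$-set decides whether it equals $\mathrm{top}(Y)$ for some $Y\in\mathcal Y$. This determines $R^*$ and $\rho$. We have no efficient algorithm for minimizing (3), so we next give a tractable rule.

### 3.3 Finding a Core in Polynomial Time

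**Ensemble classifier.** Fix an integer $t\ge1$. For polynomials in $z\in\mathbb R^C$, write $f\preceq f'$ if $f'-f$ is a sum of squares. All norms are Euclidean. For a distribution $\Pi$ on pairs of votes, let $\sigma(\Pi)$ be the least $\sigma\ge0$ with
$$\mathbb E_{(g,h)\sim\Pi}\langle z,g-h\rangle^{2t}\preceq\sigma^{2t}\|z\|^{2t}.$$
For a profile $Q$, put $\sigma(Q)=\sigma(Q\otimes Q)$. When $t=1$, $\sigma(Q)^2$ is twice the largest eigenvalue of the covariance of $Q$.

The rule $H_{j,t}$ first solves
$$\min_{\Pi,Q}\ \sigma(\Pi)\quad\text{s.t. both marginals of }\Pi\text{ are }Q,\quad b\,\Pi(g,h)\le Q(g)P'(h)\ \ \forall g,h.\tag{4}$$
Let $\Gamma(x,L,\Delta)$ be the least value of $|S\cap L|$ over the top-$k$ sets $S$ of vectors within distance $\Delta$ of $x$, with ties broken arbitrarily. Put
$$\phi=(1-c)^{1-1/(2t)}(2c)^{-1/(2t)},\qquad \hat\jmath=k-\Gamma\big(\mu(Q),\mathrm{top}(Q),\phi\,\sigma(Q)\big).$$
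The rule outputs $\mathrm{top}(Q)$ if $\hat\jmath\le j$, and $\mathrm{top}(P')$ otherwise.

**Deriving the certified intersection size.** We show that $\mu(Q)$ is close to $p$ in Euclidean norm. Lemma 5 then shows that $\Gamma(p,L,\Delta)$ is the largest $r\le\min(k,M)$ with
$$\min_{\theta\in\mathbb R}\Big[\sum_{i=r}^{M}(p_{l_i}-\theta)_+^2+\sum_{i=1}^{k-r+1}(\theta-p_{s_i})_+^2\Big]>\Delta^2.\tag{5}$$

**Theorem 3** (Certified Intersection Size). *Let $\Delta=\phi\,\sigma(P)$. For all $k_b$, $k$, $P$ and $L$:*

*(a) $H_{0,t}=\mathrm{top}$, which is PoisoningGuard's ensemble.*

*(b) $R_{H_{j,t}}\ge R_{\rm PG}(c,c)$ and $R_{H_{j,t}}\ge\min(R_{\mathrm{top}},R^*-j)$. In particular, $R_{H_{j,t}}\ge R_{\rm PG}-j$ if $k_b\ge k$.*

*(c) If $j\ge\min\{k,\ 2k-2\,\Gamma(p,\mathrm{top}(P),(1+4/c)\Delta)\}$, then*
$$R_{H_{j,t}}\ge\Gamma\big(p,L,(1+2/c)\Delta\big).$$

*(d) Suppose that $M=k$ and $p_u-p_v\ge\gamma>0$ for all $u\in L$, $v\notin L$. If $j\ge100\Delta^2/(c\gamma)^2$, then $R_{H_{j,t}}\ge k-18\Delta^2/(c\gamma)^2$.*

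*Proof.* See Appendix C. $\square$

Take $t=1$, and let $\lambda$ be the largest eigenvalue of the covariance of the clean votes. Part (d) says that at most
$$\frac{18\,\lambda\,(1-c)}{c^3\gamma^2}$$
labels are lost, regardless of $k$, $k_b$ and $C$. In contrast, if $k_b=k$, $C\ge2k$ and all these gaps equal $\gamma$, then $R_{\rm PG}=0$ as soon as $1-c\ge\gamma$.

**Solving the optimization problems.** For $N$ base classifiers, (4) is a semidefinite program of size polynomial in $N$ and $C^t$, with objective $\sigma^{2t}$. As usual, we ignore the solver's arbitrarily small numerical error. Problem (5) is a convex minimization in one variable.

For bagging with large $m$, the exact profile is too large to list. One can instead fix $N$ sampled index lists. For examples modified in place, (1) then holds with $a=b=1-\tilde T/N$, where $\tilde T$ is the sum of the $T$ largest index multiplicities.

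## 4 Evaluation

Our evaluation is analytical, which lets us compare against all base learning algorithms at once. We report no experiments.

### 4.1 Setup

There are $k\ge2$ pairs of labels, so $C=2k$. The ground truth $L$ contains a uniformly random label from each pair. The $n$ training inputs are fixed and distinct. Each is annotated with one label from every pair, and that label lies in $L$ with probability $(1+\gamma)/2$, independently across pairs and examples. Here $0<\gamma<1$. Let $P_L$ be the law of one annotation.

The attacker modifies $T=\delta n$ examples, where $0<\delta\le1/5$. For DPA we model the hash as a random function, so the partition is independent of $L$ and of the annotations.

### 4.2 Results

**Theorem 4** (Separation). *There is an absolute constant $K$ for which the following hold.*

*(a) For every $n$, base learning algorithm, $k_b$, and $m$ or $N$, PoisoningGuard's certificate satisfies*
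$$\mathbb E\,R_{\rm PG}\le k\sqrt{1/2+8\gamma/\delta}.$$

*(b) Use bagging with $m=1$, where each base classifier outputs the annotation it saw. Let $j=\lceil Kt\,\delta^{2-1/t}/\gamma^2\rceil$ and $n\ge K\big(t(2k)^{2t}+\gamma^{-2}\big)\log k$. With probability at least $0.99$, Theorem 3 certifies at least $k-j$ labels for $H_{j,t}$.*

*(c) Every map from datasets to $k$-sets has expected certified intersection size at most $k-\frac14\min\{k,\lfloor\delta^2/(4\gamma^2)\rfloor\}$.*

*(d) Let $k_b=k$, $a=b=1-\delta$, $0\le j<k$ and $j+1<\delta^2/(12\gamma^2)$. If a rule satisfies $R_F\ge R_{\rm PG}-j$ on all instances, then $R_F(P_L,L)\le j$.*

*Proof.* See Appendix D. $\square$

**Comparing CoreVote with PoisoningGuard.** Take $\gamma=k^{-1/2}$ with $k$ large, and require an expected certificate of $0.9k$. By (a), PoisoningGuard needs $T\le26n/\sqrt k$. By (b) with $t=1$, CoreVote allows $T=\Omega(n)$, in polynomial time and from $n=O(k^2\log k)$ examples.

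**Comparing with all defenses.** With $t=\lceil\ln(1/\delta)\rceil$, the loss in (b) is $O(1+\delta^2\log(1/\delta)/\gamma^2)$. For $\delta\ge2\gamma$, part (c) shows that this is optimal up to the factor $\log(1/\delta)$.

**Impact of $j$.** By (d), a rule that stays within $j$ labels of PoisoningGuard everywhere can certify more than $j$ labels on $P_L$ only if $\delta\le\gamma\sqrt{12(j+1)}$. So the gain cannot be obtained without slack, and the slack in (b) is optimal up to the same logarithm.

## 5 Conclusion

Aggregating whole votes can certify a perturbation size $\Omega(\sqrt k)$ times that of PoisoningGuard, at a worst-case cost that is nearly the least possible.

The results have limits. Our rules take $T$ as an input. The separation is asymptotic, and we claim no gain for $k_b=1$. For $k_b<k$ and $j>0$, our general comparison is with $R_{\rm PG}(c,c)$, which for DPA is PoisoningGuard's bound at $2T$. Finally, Theorems 2 and 4(d) concern the black-box model (1), whereas Theorem 4(a)–(c) concern actual datasets.

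## A Proof of Theorem 1

Throughout the appendices, $\eta=a-c=a(1-b)/b$, and $[S]$ is the point mass at the vote $S$. If (1) holds, then
$$\tfrac ab P'=P-(P-aZ)+\tfrac ab(P'-bZ).\tag{6}$$
The subtracted measure has mass $1-a$ and the added measure has mass $\eta$. These masses sum to $1-c$.

**Lemma 1.** *For any $a,b\in(0,1]$, $R_{\mathrm{top}}\ge R_{\rm PG}(a,b)$. If $b>1/2$ and $k_b\ge k$, then also $R^*\ge R_{\rm PG}(a,b)$.*

*Proof.* The first claim is PoisoningGuard's argument, which we repeat in our notation. Let $x$ be obtained from $p$ by removing votes of mass $\varepsilon$ and adding votes of mass $\varepsilon'$. Suppose a top-$k$ set of $x$ contains fewer than $r$ labels of $L$. Then there are $U\subseteq L$ and $V\subseteq L^{\mathsf c}$ with
$$|U|=M-r+1,\qquad |V|=k-r+1,\qquad \max_{u\in U}x_u\le\min_{v\in V}x_v.\tag{7}$$
The $i$ largest values of $p$ on $U$ sum to at least $p_{l_r}+\dots+p_{l_{r+i-1}}$, and together they lose at most $\min(k_b,i)\varepsilon$. Hence $\max_Ux\ge A_r(\varepsilon)$. Using the $i$ smallest values on $V$ gives $\min_Vx\le B_r(\varepsilon')$ in the same way. So $A_r(\varepsilon)>B_r(\varepsilon')$ guarantees $r$ true labels, and (6) yields the first claim.

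If $k_b\ge k$, then $B_r(\eta)=B_r(0)+\eta$. The condition in (2) therefore implies
$$A_r(1-c)\ge A_r(1-a)-\eta>B_r(0).$$
Apply the first paragraph to $x=\mu(Y)$ for $Y\in\mathcal Y$, with $\varepsilon=1-c$ and $\varepsilon'=0$. $\square$

**Lemma 2.** *Any two cores of $P'$ have a common remnant. Under (1), $bZ$ is a core, and each of its remnants $Y$ satisfies $\frac abY\in\mathcal Y$.*

*Proof.* For cores $W$ and $W'$, we have $|\min(W,W')|=2b-|\max(W,W')|\ge2b-1$. Scale $\min(W,W')$ down to mass $2b-1$. For the second claim, $\frac abY\le aZ\le P$, and $\frac abY$ has mass $c$. $\square$

**Part (a).** Let $(W,S)$ minimize (3), with value $\hat\rho$. Let $Y$ be a common remnant of $W$ and $bZ$. Scaling does not affect $\mathrm{top}$, so Lemma 2 gives
$$|S\cap L|\ge|\mathrm{top}(Y)\cap L|-\mathrm{dist}(S,\mathrm{top}(Y))\ge R^*-\hat\rho.\tag{8}$$
If $\hat\rho\le j$, the output is $S$ and has at least $R^*-j$ true labels. Otherwise the output is $\mathrm{top}(P')$ and has at least $R_{\mathrm{top}}$. Lemma 1 gives the rest.

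**Part (b).** Use the core $bZ$ in (3), together with the set that attains $\rho$. Lemma 2 gives $\hat\rho\le\rho\le j$. So the output is $S$, and (8) gives $R^*-\rho$.

If $M\le k$, any $k$-set containing $L$ is within distance $k-R^*$ of $\mathrm{top}(Y)$ for all $Y\in\mathcal Y$. If $M>k$, any $k$-subset of $L$ shares at least $R^*-(M-k)$ labels with each such set. In both cases $\rho\le\max(k,M)-R^*$. $\square$

## B Proof of Theorem 2

**A common poisoned profile.** Let $Y\in\mathcal Y$, $S=\mathrm{top}(Y)$ and $E=(P-Y)/(1-c)$. Define
$$P''=Y+(1-c)[S],\qquad P'=\tfrac ba\big(Y+\eta E+\eta[S]\big).$$
Both are profiles, because $k_b=k$ and $c+2\eta=a/b$. The profile $P'$ is reachable from $P$ with $aZ=Y+\eta E$. It is also reachable from $P''$ with $aZ=Y+\eta[S]$.

For $u\in S$ and $v\notin S$, the gap $\mu_u-\mu_v$ in $P''$ exceeds the gap in $Y$ by $1-c$. By (6), an attack lowers it by at most $1-c$ before rescaling. Thus $u$ still precedes $v$, also in case of a tie. So $P''$ is firm with top set $S$, and
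$$F(P')=\mathrm{top}(P')=\mathrm{top}(Y)\quad\text{for every faithful }F.\tag{9}$$
In particular, if $P$ is itself firm, then $\mathrm{top}(Y)=\mathrm{top}(P)$ for all $Y\in\mathcal Y$.

**Part (a).** Applying (9) to a measure $Y$ that attains $R^*$ gives $R_F\le R^*$ for every faithful $F$.

For the converse, fix $P$. Let $F(P')=\mathrm{top}(P')$ if $P'$ is reachable from a firm profile, and $F(P')=\mathrm{top}(P)$ otherwise. This rule is faithful. Let $P'$ be reachable from $P$.

In the second case, $|F(P')\cap L|\ge R^*$ because $cP\in\mathcal Y$. In the first case, the cores supplied by $P$ and by the firm profile have a common remnant $Y$. Lemma 2 and the sentence after (9), applied to the firm profile, give $\mathrm{top}(Y)=\mathrm{top}(P')$. Lemma 2 applied to $P$ gives $|\mathrm{top}(Y)\cap L|\ge R^*$.

**Part (b).** If $P$ is firm and $L=\mathrm{top}(P)$, then $\rho=0$ and $R^*=k$. Theorem 1(b) now shows that $G_j$ is faithful. The inequality is Theorem 1(b) with $j=k\ge\rho$.

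**Part (c).** Let $O=\{1,\dots,k-2\}$, and call the other labels $\alpha_1,\alpha_2,\alpha_3,\omega_1,\omega_2,\omega_3$. Put
$$g_i=O\cup\{\alpha_h:h\ne i\},\qquad L_i=O\cup\{\alpha_i,\omega_i\}.$$
Let $P_i$ give mass $1/3-\delta$ to $g_i$ and mass $1/3+\delta/2$ to each of the other two votes. The uniform profile $P'$ on $g_1,g_2,g_3$ is reachable from every $P_i$.

Let $Y\le P_i$ have mass $1-2\delta$. Since $3Y(g_i)\le1-3\delta$, some $h$ has $Y(g_h)>Y(g_i)$. Then $\alpha_i$ has a strictly higher count than $\alpha_h$ and than all three $\omega$ labels. The labels of $O$ come first in the order, so $O\cup\{\alpha_i\}\subseteq\mathrm{top}(Y)$. As $\omega_i\notin\mathrm{top}(P_i)$, the instance $(P_i,L_i)$ has $R^*=k-1$.

For $S=F(P')$, we have $\sum_i|S\cap L_i|=k+2|S\cap O|\le3k-4$. Hence $|S\cap L_i|\le k-2$ for some $i$. $\square$

## C Proof of Theorem 3

**Lemma 3.** *Under (1), the solution of (4) satisfies $bQ\le P'$ and $\sigma(Q)\le2\sigma(P)/c$.*

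*Proof.* Summing the constraint in (4) over $g$ gives $bQ\le P'$. The distribution $Z\otimes Z$ is feasible and is at most $a^{-2}P\otimes P$. Hence $\sigma(\Pi)^{2t}\le a^{-2}\sigma(P)^{2t}$.

For $Q(g)>0$, put $\Pi_g=\Pi(g,\cdot)/Q(g)$. Each $b\Pi_g$ is a core. By Lemma 2, for any two such votes $g,g'$ there is a profile $\Lambda$ with $\Lambda\le\frac ac\Pi_g$ and $\Lambda\le\frac ac\Pi_{g'}$.

The binary form $2^{2t-1}(x^{2t}+y^{2t})-(x-y)^{2t}$ is nonnegative, so it is a sum of squares. Substitute $x=\langle z,g-h\rangle$ and $y=\langle z,g'-h\rangle$, and average over $h\sim\Lambda$:
$$\langle z,g-g'\rangle^{2t}\preceq2^{2t-1}\frac ac\Big(\mathbb E_{h\sim\Pi_g}\langle z,g-h\rangle^{2t}+\mathbb E_{h\sim\Pi_{g'}}\langle z,g'-h\rangle^{2t}\Big).$$
Averaging over independent $g,g'\sim Q$ gives
$$\sigma(Q)^{2t}\le2^{2t}\,\frac ac\,\sigma(\Pi)^{2t}\le\frac{2^{2t}\sigma(P)^{2t}}{ac}.$$
Finally, $ac\ge c^{2t}$. $\square$

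**Lemma 4.** *If two profiles satisfy $cY\le Q$, then $\|\mu(Q)-\mu(Y)\|\le\phi\,\sigma(Q)$.*

*Proof.* Write $Q=cY+(1-c)Y'$. Then $Q\otimes Q\ge c(1-c)(Y\otimes Y'+Y'\otimes Y)$. For a unit vector $z$, Jensen's inequality gives
$$\sigma(Q)^{2t}\ge2c(1-c)\langle z,\mu(Y')-\mu(Y)\rangle^{2t}.$$
Now use $\mu(Q)-\mu(Y)=(1-c)(\mu(Y')-\mu(Y))$. $\square$

**Lemma 5.** *For any vector $p$ and $1\le r\le\min(k,M)$, we have $\Gamma(p,L,\Delta)\ge r$ if and only if (5) holds.*

*Proof.* If $s_{k-r+1}$ does not exist, every $k$-set contains $r$ true labels. So assume that it exists.

Suppose $\Gamma<r$. Then some $x$ within $\Delta$ of $p$ satisfies (7). For $\theta$ between the two sides of the last inequality in (7),
$$\Delta^2\ge\sum_{u\in U}(p_u-\theta)_+^2+\sum_{v\in V}(\theta-p_v)_+^2.$$
The right side is smallest for $U=\{l_r,\dots,l_M\}$ and $V=\{s_1,\dots,s_{k-r+1}\}$. So (5) fails.

Conversely, suppose (5) fails at $\theta$. For these two sets, replace $p_u$ by $\min(p_u,\theta)$ and $p_v$ by $\max(p_v,\theta)$. This moves $p$ by at most $\Delta$. Break ties so that all of $V$ precedes all of $U$. The top-$k$ set then avoids $U$ or contains $V$. In either case it has at most $r-1$ true labels. $\square$

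Write $q=\mu(Q)$ and $S=\mathrm{top}(Q)$. Any remnant of $bQ$, normalized to a profile $Y$, satisfies $cY\le\frac caY\le Q$. By Lemma 4,
$$\|\mu(Y)-q\|\le\phi\,\sigma(Q).\tag{10}$$

**Part (a).** We must show that $\hat\jmath=0$ implies $S=\mathrm{top}(P')$. Let $u\in S$ and $v\notin S$. By (10), every remnant of $bQ$ counts $u$ strictly above $v$.

The votes containing $u$ but not $v$ must therefore have mass greater than $1-b$ in $bQ$, since otherwise some remnant omits them all. Removing mass $1-b$ of these votes shows that $b(q_u-q_v)>1-b$. As $P'-bQ$ has mass $1-b$, we get $\mu_u(P')>\mu_v(P')$.

**Part (b).** Let $Y$ be a common remnant of $bQ$ and $bZ$, normalized to a profile. Then $cY\le Q$ and $cY\le P$, so $Q$ is $(c,c)$-reachable from $P$. The same holds for $P'$, because $c\le\min(a,b)$. Lemma 1 gives the bound $R_{\rm PG}(c,c)$ for both possible outputs.

By (10), $\mathrm{dist}(S,\mathrm{top}(Y))\le\hat\jmath$. Hence $|S\cap L|\ge R^*-\hat\jmath$, and the other claims follow as in Theorem 1(a).

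**Part (c).** For the same $Y$, Lemma 4 gives $\|\mu(Y)-p\|\le\Delta$. Lemma 3 gives $\phi\,\sigma(Q)\le2\Delta/c$. With (10), this yields $\|q-p\|\le(1+2/c)\Delta$, so $S$ has the claimed intersection with $L$.

Every vector within $\phi\,\sigma(Q)$ of $q$, including $q$ itself, is within $(1+4/c)\Delta$ of $p$. Its top-$k$ sets are therefore within distance $k-\Gamma(p,\mathrm{top}(P),(1+4/c)\Delta)$ of $\mathrm{top}(P)$. By the triangle inequality, $\hat\jmath$ is at most twice this number. Also $\hat\jmath\le k$. So $\hat\jmath\le j$, and the output is $S$.

**Part (d).** Here $\mathrm{top}(P)=L$. For $r=k-i+1$, each sum in (5) has $i$ terms. Pair them. Each pair contributes at least $\gamma^2/2$ for every $\theta$. Thus $\Gamma(p,L,\Delta')\ge k-2\Delta'^2/\gamma^2$ for every $\Delta'\ge0$. Apply (c), using $1+2/c\le3/c$ and $1+4/c\le5/c$. $\square$

## D Proof of Theorem 4

**Part (a).** Put $r=R_{\rm PG}$, $\varepsilon=1-a$ and $\beta=\min(1,k_b/k)$. Since $a=b$, the condition in (2) is $A_r(\varepsilon)>B_r(\varepsilon)$. For DPA, put $m=n/N$.

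*Step 1: we may assume $\varepsilon\ge m\delta/2$.* For DPA, $\varepsilon=2m\delta$. For bagging with $a>1/2$, we have $\varepsilon=\delta\sum_{i<m}(1-\delta)^i\ge m\delta/2$.

For bagging with $a\le1/2$, we show that $r\le k/2$, which suffices. Any $i$ label probabilities sum to at most $\min(k_b,i)$. Hence $A_r(\varepsilon)\le a\,p_{l_r}\le a\min(1,k_b/r)$. If $r>k/2$, then $k-r+1\le r$, so $B_r(\varepsilon)\ge\varepsilon\min(1,k_b/r)\ge A_r(\varepsilon)$. This contradicts (2).

*Step 2: a certificate forces many gaps.* For $i\le k$ we have $\min(k_b,i)/i\ge\beta$. So $r\ge1$ implies $p_{l_r}-p_{s_{k-r+1}}>2\beta\varepsilon$. Let $u_i$ and $v_i$ be the true and false labels of pair $i$. Let $X_{ih}$ be the event $p_{u_i}-p_{v_h}>2\beta\varepsilon$. At least $r^2$ of these $k^2$ events occur.

*Step 3: a coupling.* Both ensembles average the votes $g_I(D)$ of classifiers trained on index lists $I$. The family of lists is independent of $L$ and of the annotations, and its average list length is $m$. Any training randomness is included in $I$. Define
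$$w_l(D)=\operatorname{avg}_I\ |I|\cdot\mathbb 1[l\in g_I(D)].$$
Then $\sum_iw_{u_i}(D)\le m\min(k,k_b)=m\beta k$.

Fix $i$ and $h$. Let $L'$ reverse $L$ on the pairs in $\{i,h\}$. In each example and each of these pairs, switch an annotation that agrees with $L$ independently with probability $2\gamma/(1+\gamma)$. Call the result $D'$, and let $p'$ be its label probabilities, computed with the same lists.

In a reversed pair, the two annotations both agree with $L$ with probability $(1-\gamma)/2$, and both agree with $L'$ with the same probability. With the remaining probability $\gamma$, each agrees with its own ground truth. So $(L,D)$ and $(L',D')$ are exchangeable.

Given $(L,D)$, a list $I$ contains a changed example with probability at most $4\gamma|I|$. This proves the first bound below, and exchangeability proves the second:
$$\mathbb E(p_{u_i}-p'_{u_i})_+\le4\gamma\,\mathbb E\,w_{u_i}(D),\qquad \mathbb E(p'_{v_h}-p_{v_h})_+\le4\gamma\,\mathbb E\,w_{u_h}(D).$$
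On $X_{ih}$, either one of these two differences exceeds $\beta\varepsilon$, or $p'_{u_i}>p'_{v_h}$. By exchangeability, the last event has probability $\Pr[p_{v_i}>p_{u_h}]\le1-\Pr[X_{hi}]$. Markov's inequality gives
$$\Pr[X_{ih}]+\Pr[X_{hi}]\le1+\frac{4\gamma}{\beta\varepsilon}\,\mathbb E\big[w_{u_i}(D)+w_{u_h}(D)\big].$$
Summing over $i$ and $h$ yields $2\,\mathbb E\,r^2\le k^2(1+8\gamma m/\varepsilon)\le k^2(1+16\gamma/\delta)$. Jensen's inequality gives the claim.

**Part (b).** Here $P$ is the empirical distribution of the annotations, and $c=1-2\delta\ge3/5$. We use the standard moment calculation for product distributions.

For independent $g,h\sim P_L$, write $\langle z,g-h\rangle=\sum_iy_i\xi_i$, where $y_i=z_{u_i}-z_{v_i}$. The $\xi_i\in\{-1,0,1\}$ are independent and symmetric. Only even monomials in $y$ survive the expectation, and $(2\nu)!\ge2^\nu\nu!$. Hence
$$\mathbb E\langle z,g-h\rangle^{2t}\preceq\frac{(2t)!}{2^t\,t!}\|y\|^{2t}\preceq t^t\|y\|^{2t}\preceq(2t)^t\|z\|^{2t}.$$
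The last step uses $\|y\|^2\preceq2\|z\|^2$.

This polynomial is a quadratic form in $z^{\otimes t}$, whose $C^t\times C^t$ matrix consists of moments of $g-h$. For $P\otimes P$, each entry has bias at most $1/n$, and it changes by at most $4/n$ when one example changes. By McDiarmid's inequality and a union bound, all entries are within $C^{-t}$ of their values under $P_L\otimes P_L$ with probability at least $0.995$. The error matrix then has operator norm at most $1$. So $\sigma(P)^{2t}\le(2t)^t+1\le(3t)^t$, and $\Delta^2\le12\,t\,\delta^{2-1/t}$.

By Hoeffding's inequality, with probability at least $0.995$ every true label leads every false label by at least $\gamma/2$. Apply Theorem 3(d).

**Part (c).** This is the usual two-point argument. Let $d=\min\{k,\lfloor\delta^2/(4\gamma^2)\rfloor\}$, and let $L'$ reverse the first $d$ pairs of $L$. The Hellinger affinity of $P_L$ and $P_{L'}$ is $(1-\gamma^2)^{d/2}$. Their total variation distance is therefore at most
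$$\sqrt{1-(1-\gamma^2)^d}\le\gamma\sqrt d\le\delta/2.$$
Couple the datasets $D$ and $D'$ optimally, example by example. By Markov's inequality, they differ in at most $T$ examples with probability at least $1/2$.

On that event, both certificates apply to the output $S$ on $D'$. Since $|S\cap L|+|S\cap L'|\le2k-d$, the two certified losses sum to at least $d$. They are nonnegative and have the same expectation, which is thus at least $d/4$.

**Part (d).** The profile $P'=(1-\delta)P_L+\delta[L^{\mathsf c}]$ is reachable from $P_L$. Fix $J\subseteq L^{\mathsf c}$ of size $d=j+1$. Under $P_L$, the variable $X=d-2|g\cap J|$ is a sum of $d$ independent signs of mean $\gamma$.

For unbiased signs, $\Pr[X>0]\ge1/4$, and
$$\mathbb E[X\mid X>0]\ge\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\sqrt{d/3}.$$
A positive bias reweights the law of $X$ by an increasing function, so the bounds $1/4$ and $\sqrt{d/3}$ remain valid. Let $\Lambda$ be $P_L$ conditioned on $X>0$, and put $\zeta=\mathbb E_\Lambda X/d$. Then $\delta\Lambda\le4\delta P_L\le(1-\delta)P_L$, and $\delta\zeta\ge\delta/\sqrt{3d}>2\gamma$.

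It follows that
$$P_J=(1-\delta)P_L-\delta\Lambda+2\delta[L^{\mathsf c}]$$
is a profile. The profile $P'$ is reachable from it, with $(1-\delta)Z=P'-\delta\Lambda$.

Under $\Lambda$, each label of $J$ has probability $(1-\zeta)/2$, and each label of $L$ has probability at least $1/2$. So for $v\in J$ and $u\in L$,
$$\mu_v(P_J)\ge\frac{1-2\delta-\gamma+\delta\zeta}{2}+2\delta,\qquad \mu_u(P_J)\le\frac{1-2\delta+\gamma}{2}.$$
The gap exceeds $2\delta$. Only $k-d$ labels lie outside $J\cup L$, so the $(k-d+1)$-st largest probability outside $J$ is at most $\max_{u\in L}\mu_u(P_J)$. Thus (2) gives $R_{\rm PG}=d$ on the instance $(P_J,J)$.

By assumption, $|F(P')\cap J|\ge d-j=1$. This holds for every $(j+1)$-subset $J$ of $L^{\mathsf c}$. So $F(P')$ omits at most $j$ labels of $L^{\mathsf c}$, and it therefore contains at most $j$ labels of $L$. $\square$
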